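# What Is SP? An Exact Model for Satisfiable $q$-ary $k$-SAT Instances with Large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study random constraint-satisfaction problems over an alphabet of size $q$, with a Poisson number of constraints that each forbid one assignment of $k\ge k_0(q)$ variables. We prove that survey propagation (SP) gives the exact exponential rate of the probability of satisfiability at every density. We then condition on satisfiability, at any density where this rate is negative, up to twice the first-moment bound. In the limit, the number of solution clusters has a Sibuya distribution, and the tokens of the clusters are independent samples from the SP surveys.

## I. INTRODUCTION

Survey propagation was introduced in [1] to describe the clusters of solutions of random $k$-SAT. For that problem it can be derived from belief propagation (BP) on an auxiliary Markov random field [2], [3]; see also [4]. Tu, Mao and Zhao [5] formulated SP for general constraint-satisfaction problems (CSPs) as the passing of random *tokens*, which are subsets of the alphabet. They found that the reduction of [3] does not extend without further conditions. They closed by asking what SP is, and which model underlies it.

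It is now known that SP locates the $k$-SAT threshold. This was proved by Ding, Sly and Sun [6] for large $k$, and by Achlioptas and Vorobyev [7] for all $k\ge3$; see also [8]. Less is known above the threshold, where satisfiable instances are exponentially rare. Bayati, Gamarnik and Tetali [9] showed that their probability has an exponential rate, without computing it. Rivoire [10] developed a non-rigorous cavity method for such rates. At sufficiently high density, a random satisfiable formula has a single cluster [11].

We show that SP is an exact description of these rare instances. Our results concern the $q$-ary form of $k$-SAT, with a Poisson number of constraints and with $k$ large in terms of $q$. We compute the rate at every density, and we find the limit law of the clusters above the density where the rate becomes negative. Just above that density, a satisfiable instance has neither one cluster nor exponentially many. The number of clusters converges to a finite random variable of infinite mean, with a Sibuya distribution [12]. Each variable carries a survey, from which the clusters draw their tokens independently. As a consequence, the fraction of variables that are constant over all solutions does not concentrate.

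Several ideas are borrowed. The upper bound is an interpolation in the style of [13], [14], and the lower bound uses the scheme of [15]. The crude estimates on clusters follow [16], and the contraction in Section V is in the spirit of [17]. Identifying a limit through its stationarity goes back to [18]. For quasi-stationary laws of branching processes, including the Sibuya laws, see [19].

Section II defines the problem and the SP equations. Section III states the results and proves the upper bound. Section IV constructs the clusters. Section V shows that SP computes averages over clusters when they are numerous. Section VI deduces the Sibuya law and completes the proofs, and Section VII concludes.

## II. RANDOM CSPs AND SP

There are $n$ variables with values in $[q]=\{1,\dots,q\}$, where $q\ge2$. A *literal* $\ell=(v,a)$ holds under an assignment $\sigma$ if $\sigma(v)=a$. A *constraint* is a $k$-tuple of literals, and it is violated when all of them hold. The instance $F_n$ has a Poisson number of constraints with mean $\alpha n$, and all literals are independent and uniform. For $q=2$ this is random $k$-SAT.

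Join two solutions if they differ in at most $n/20$ variables. The connected components are the *clusters*, and $N$ is their number. The *token* of $v$ in a cluster $\tau$ is $\{\sigma(v):\sigma\in\tau\}$.

In token passing, a constraint containing $(v,a)$ removes $a$ from the token of $v$ when, for each of its other literals $(u,b)$, the token of $u$ is $\{b\}$. So SP only needs the probabilities $\eta(u,b)$ of singleton tokens. Call the constraints containing $(v,a)$ the *family* of $(v,a)$. For $c$ in this family, let $\hat w_c$ be the product of $\eta$ over the other $k-1$ literals of $c$. The SP update is

$$
\begin{gathered}
P_a=\prod_{c}(1-\hat w_c),\qquad z(P)=1-\prod_a(1-P_a),\\
z_a(P)=P_a\prod_{b\ne a}(1-P_b),\qquad \eta(v,a)=z_a(P)/z(P).
\end{gathered}\tag{1}
$$

The *survey* defined by $P$ is the law of a set that contains each $a$ independently with probability $P_a$, conditioned to be nonempty.

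Given a law $\pi$ on $[0,1)$, generate $P$ from $q$ independent families of Poisson size with mean $D=k\alpha/q$, using independent inputs $\eta\sim\pi$. For $r\in[0,1]$, the *$r$-tilted* law of $P$ has density $z^r/\mathsf Ez^r$ with respect to this one. Let $\mathcal T_r\pi$ be the law of $z_1/z$ under the tilt. Put

$$
\kappa(r,\pi)=1-\mathsf E(1-\eta_1\cdots\eta_k)^r,\qquad
\varphi(r,\pi)=\ln\mathsf Ez^r+(k-1)\alpha\,\kappa(r,\pi),
$$

and $\Phi(\alpha)=\inf_{r,\pi}\varphi(r,\pi)\le0$.

Throughout, $\delta=k^{-5}$. We call $\pi$ *tame* if

$$
\mathsf E\eta\le 1/q,\qquad \mathsf E|\eta-1/q|\le\delta/q,\qquad \mathsf E(1-\eta)^{-1}\le k .
$$

The tame laws form a convex, weakly compact set.

## III. SP AS A MODEL OF SATISFIABLE INSTANCES

For $0<r\le1$, the Sibuya law $\mathrm{Sib}(r)$ gives mass $(-1)^{j-1}\binom rj$ to each integer $j\ge1$. Equivalently, $J\sim\mathrm{Sib}(r)$ satisfies

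$$
\mathbb E\,[1-(1-y)^J]=y^r,\qquad 0\le y\le1. \tag{2}
$$

Suppose each of $J$ items is kept independently with probability $y$. By (2), some item is kept with probability $y^r$. Given this event, the number kept again has law $\mathrm{Sib}(r)$.

**Theorem 1:** For all $q,k\ge2$, $n\ge1$ and $\alpha>0$, we have $\mathbb P(F_n\text{ satisfiable})\le e^{n\Phi(\alpha)}$.

*Proof:* Fix $r>0$ and $\pi$, draw $J\sim\mathrm{Sib}(r)$, and consider pairs $(\sigma,i)\in[q]^n\times[J]$. Identify a *real* literal $(v,a)$ with the set of pairs having $\sigma(v)=a$. To form an *auxiliary* literal, draw $\eta\sim\pi$, select each index independently with probability $\eta$, and take all pairs with a selected index. A constraint deletes the intersection of its $k$ literals.

For $t\in[0,1]$, take independent Poisson numbers of constraints of three types:

- $k$ real literals, with mean $t\alpha n$;
- one real and $k-1$ auxiliary literals, with mean $(1-t)k\alpha n$;
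- $k$ auxiliary literals, with mean $t(k-1)\alpha n$.

Let $S$ be the set of surviving pairs and $p(t)=\mathbb P(S\ne\emptyset)$. Let $X$ and $Y$ be the probabilities that a fresh real literal and a fresh auxiliary literal, respectively, contain $S$. By the inequality of arithmetic and geometric means,

$$
p'(t)=-\alpha n\,\mathbb E\big[X^k-kXY^{k-1}+(k-1)Y^k;\ S\neq\emptyset\big]\le0 .
$$

Given the numbers $\eta$ and the real literals, indices survive independently. So (2) gives $p(0)=(\mathsf Ez^r)^n$ and $p(1)=\mathbb P(F_n\text{ satisfiable})\,e^{-(k-1)\alpha n\kappa(r,\pi)}$. ∎

The next two theorems are the main results. They say that for large $k$ this bound is exact, and that the auxiliary structure in its proof is the true one.

**Theorem 2:** For each $q\ge2$ there is $k_0(q)$ such that, for all $k\ge k_0(q)$ and $\alpha>0$,

$$
\lim_{n\to\infty}\frac1n\ln\mathbb P(F_n\text{ satisfiable})=\Phi(\alpha).
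$$

The function $\Phi$ is continuously differentiable. It vanishes exactly on an interval $(0,\alpha_c]$, where $\ln q-\delta\le q^{-k}\alpha_c\le\ln q$.

**Theorem 3:** Let $k\ge k_0(q)$ and $\alpha_c<\alpha\le2q^k\ln q$. Each $\mathcal T_r$ has a unique tame fixed point $\pi_r$, and a unique $r\in(0,1]$ solves $\kappa(r,\pi_r)=-\Phi'(\alpha)$. For this $r$ we have $\Phi(\alpha)=\varphi(r,\pi_r)$. Conditionally on satisfiability, the following hold as $n\to\infty$.

1. The number of clusters converges in law to $J\sim\mathrm{Sib}(r)$.
2. Fix finitely many variables and order the clusters at random. With high probability, the projection of each cluster on these variables is the product of its tokens. Jointly with $N$, the tokens converge in law to the following array. Independently of $J$ and of the other variables, each variable draws $P$ from the $r$-tilted law for $\pi_r$. Each cluster then draws its token at that variable independently from the survey defined by $P$.
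3. The fraction of variables that are constant over all solutions converges in law to $q\int\eta^J\,d\pi_r$.

Moreover, $r\to0$ as $\alpha\downarrow\alpha_c$, and $r=1$ when $\alpha\ge q^k(\ln q+4\delta)$.

For $q=2$, $\alpha_c$ is the satisfiability threshold. Indeed, above that threshold the minimum number of violated clauses is linear [8, Theorem 1.1], and concentration makes satisfiability exponentially unlikely. We do not use this fact.

## IV. CLUSTERS AND THEIR TOKENS

Put $\beta=\alpha q^{-k}$, $\lambda=k\beta$ and $\zeta=e^{-\lambda}$. Until the proof of Theorem 2 we assume $\beta\ge\ln q-\delta$. Constants $C$ depend only on $q$, and constants $C_k$ only on $q$ and $k$. The symbol $\varepsilon$ stands for any bound $Cc^k$ with $c=c(q)<1$. It therefore absorbs powers of $k$, and $\zeta\le\varepsilon$.

Below, $F$ denotes $F_n$ with a fixed number of variables removed, together with their constraints. This changes the density by $o(1)$, and we still write $n$ for the number of variables. An event or error is *negligible* if it is $o(\mathbb P(F\text{ satisfiable}))$. This notion does not depend on the number of removed variables, because they are isolated with probability bounded away from zero.

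Satisfiability is a decreasing event. By Harris's inequality, neighborhoods of fixed radius still have bounded expected size after conditioning on it. In particular, averages of bounded local functions change by $o(1)$ when a variable or a random constraint is added.

A variable is *free* in a cluster if its token is not a singleton. A satisfiable instance is *regular* if no two solutions have Hamming distance in $[\delta n,n/10]$ and every cluster has fewer than $\delta n$ free variables.

**Lemma 1:** The event that $F$ is satisfiable but not regular is negligible. If $\beta\ge\ln q+4\delta$, so is the event $N\ge2$.

*Proof:* We suppress factors $e^{o(n)}$. Put $H=\ln q-\beta$, so the expected number of solutions is $e^{nH}$. The expected number of pairs of solutions at distance $un$ is at most $e^{n(H+g(u))}$, where

$$
g(u)=u\ln(eq/u)-\beta(1-e^{-uk}).
$$

For $u\le1/k$ we have $g(u)\le u(\ln(eq/u)-\lambda/2)$. For $1/k\le u\le1/10$ we have $g(u)\le0.6\ln q-0.63\beta$. Hence $g\le\delta$ on $[0,1/10]$, and $g\le-\delta\lambda/4$ on $[\delta,1/10]$.

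Pairs at distance above $n/10$ contribute at most $e^{n(2H+0.9^k\beta)}$ in total. Since $H+0.9^k\beta\le2\delta$, the second moment inequality gives

$$
\mathbb P(F\text{ satisfiable})\ge e^{n(H-2\delta)}.
$$

So distances in $[\delta n,n/10]$ are negligible. If $\beta\ge\ln q+4\delta$, then $H+0.9^k\beta\le-3\delta$, and larger distances are negligible too.

It remains to count free variables. Call a set $U$ *loose* for a solution $\sigma$ if each $v\in U$ has a value $a\ne\sigma(v)$ such that no constraint consists of $(v,a)$ and $k-1$ literals $(v',\sigma(v'))$ with $v'\notin U$. The set where another solution differs from $\sigma$ is loose, and unions of loose sets are loose. So a cluster with diameter below $\delta n$ and at least $\delta n$ free variables yields a loose set of size $un$ with $\delta\le u\le2\delta$. The expected number of such pairs $(\sigma,U)$ is at most

$$
\exp\big(n[H+u\ln(eq/u)-u\lambda(1-u)^{k-1}]\big)\le e^{n(H-\delta\lambda/4)},
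$$

which is negligible. ∎

Consider a regular instance. Let $x_\tau(v,a)$ indicate that the token of $v$ in $\tau$ is $\{a\}$. A constraint is *active* for $\tau$ if each of its literals has $x_\tau=1$ or lies on a free variable. The active constraints form a hypergraph on the free variables.

The cluster is the product of its projections on the components of this hypergraph. Indeed, mixing its solutions across components violates no constraint and moves fewer than $\delta n$ variables.

Call a free variable *$t$-long* if it starts a path of length $t$ in this hypergraph, with distinct variables and constraints. Let $\gamma_t(\tau)\le\delta$ be the fraction of $t$-long variables.

Now add some variables and constraints, with at most one new variable in each constraint. For a new constraint $c$, activity refers to its old literals, and $w_c(\tau)$ is the product of $x_\tau$ over them. For a new literal $(v,a)$, put $A_a(\tau)=\prod_c(1-w_c(\tau))$, the product being over its family.

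Token passing predicts that $\tau$ dies if a new constraint on old variables alone has $w_c=1$. Otherwise it predicts that the new variables range over the product of the sets $\{a:A_a=1\}$, which may be empty. We call the addition *separated* if the old variables in the new constraints are distinct and at pairwise distance above $t+1$ in the old instance.

**Lemma 2:** For a separated addition, the following hold.

(a) The true range is contained in the predicted one. They are equal if at most one $t$-long variable occurs in the active new constraints.

(b) A new variable can be $(t+1)$-long only if at least two of its $A_a$ equal $1$ and one of its active constraints contains a $t$-long variable.

(c) Old variables at distance above $t+1$ from the new constraints do not become $t$-long. If the new constraints contain no $t$-long variable and $\tau$ survives, these old variables also keep their tokens.

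*Proof:* The containment is clear. Two variables of the new constraints that lie in one component are both $t$-long, by separation. Under the hypothesis of (a), the free variables of the active new constraints therefore lie in different components and can be set independently. Every active constraint with $w_c=0$ contains such a variable and can be satisfied through it. This proves (a).

Old tokens can only shrink, so no old constraint becomes active. By separation, a path of length $t+1$ from a new variable uses only old constraints after its first step. This gives (b) and the first part of (c). Finally, only components meeting the new constraints are affected, which gives the rest of (c). ∎

When we restore removed variables, their families are independent, of Poisson size with mean $D$, and have uniform old literals, up to total variation $o(1)$. Outside a negligible event, the addition is separated, and the new clusters are the nonempty extensions of the old ones. We use these facts without further mention.

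## V. THE REDUCTION OF CLUSTER AVERAGES TO SP

In this section $\beta\le2\ln q$. The symbol $\mathsf E$ averages over fresh uniform literals and constraints, with the instance fixed. A function $\eta$ on literals is *tame* if its law under $\mathsf E$ is tame.

Let $\eta$ be tame. Let $x,x'$ belong to distinct clusters of a regular instance, and let $x^\circ$ indicate the free variables of the first. Then $\mathsf E\eta^2$, $\mathsf E(x+x^\circ)\eta$ and $\mathsf Exx'$ are all at most $0.9/q$. Also $\mathsf E\eta^j\le k/(j+1)$. Inserting a factor $\eta^j$ in any of the three averages thus gives at most $m_j=\min\{0.9/q,\ k/(j+1)\}$. Splitting the sum at $j=2kq$ shows that

$$
q^k\sum_{j\ge0}(j+1)^4m_j^{k-3}\le\varepsilon. \tag{3}
$$

Let $w,w',\hat w$ be the products of $x,x',\eta$ over the same $k-2$, $k-1$ or $k$ independent literals. Expanding in powers of $\hat w$ and using (3), we get

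$$
q^k\,\mathsf E\big[(ww'+w\hat w+\hat w^2)(1-\hat w)^{-4}\big]\le\varepsilon. \tag{4}
$$

Since $(q\mathsf E\eta)^k=1+O(k\delta)$, it follows that

$$
\partial_s\kappa(s,\pi)=q^{-k}(1+O(k\delta))\qquad(0\le s\le2,\ \pi\text{ tame}), \tag{5}
$$

where $\kappa$ is defined for $s>1$ by the same formula.

**Lemma 3:** (a) For tame inputs and integers $|s|\le4$,

$$
\mathsf E(P_a/\zeta)^s\le C,\qquad \mathsf E(z_a/z-1/q)^2\le\varepsilon,\qquad \mathsf E(1-z_a/z)^{-2}\le C .
$$

The same bounds hold conditionally on $A_b(\tau)=1$, for any one value $b$ and cluster $\tau$.

(b) Each $\mathcal T_r$ is a contraction of the tame laws in a metric for weak convergence. If $\pi_r$ is its fixed point, then $\kappa(r,\pi_r)$ is strictly increasing in $r$.

*Proof:* (a) By (4),

$$
\ln\mathsf EP_a^s=D\,\mathsf E[(1-\hat w)^s-1]=s\ln\bar\zeta+O(\varepsilon),
$$

where $\bar\zeta=\exp(-\lambda(q\mathsf E\eta)^{k-1})=\zeta(1+O(k^2\delta))$. The conditioning multiplies the intensity of one family by $1-w$, which changes this by $O(\varepsilon)$. Now use

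$$
|z_a/z-1/q|\le C\sum_b\big(|P_b/\bar\zeta-1|+P_b\big),
$$

together with $1-z_a/z\ge P_{a'}/\sum_bP_b$ for $a'\ne a$.

(b) By (a), the tilting density is bounded in $L^2$, so $\mathcal T_r$ preserves tameness. Let

$$
d(\pi,\pi')=\sup\Big\{\int f\,d(\pi-\pi'):\ |f'|,|f''|\le1\Big\}.
$$

Fix such an $f$ and put $\bar f=q^{-1}\sum_af(z_a/z)$. We differentiate its tilted mean $\mu$ along the segment from $(r,\pi)$ to $(r',\pi')$. The derivative in $r$ is the tilted covariance of $\bar f$ and $\ln z$, which is $O(\varepsilon)$ by (a).

The derivative in $\pi$ is $D(k-1)\int\mathsf E\,G(\eta u)\,d(\pi'-\pi)(\eta)$. Here $u$ is a product of $k-2$ inputs and

$$
G(y)=\sum_a\mathsf E\big[z^r(\bar f-\mu)\big|_{P_a\to(1-y)P_a}\big]\big/\mathsf Ez^r .
$$

The polynomials $z,z_b$ are multilinear, and $P_a\partial_a$ maps each of them to $O(z)$. Hence $|G''(y)|\le C(1-y)^{-2}$.

The operator $\sum_aP_a\partial_a$ fixes $z$ and each $z_b$ up to $O(z\sum_aP_a)$. Since $\mathsf E[z^r(\bar f-\mu)]=0$, this gives $G'(0)=O(\zeta)$. By (4), the first two derivatives of $\eta\mapsto\mathsf EG(\eta u)$ are at most $\varepsilon q^{-k}$ in absolute value. Therefore

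$$
d(\mathcal T_r\pi,\mathcal T_{r'}\pi')\le\varepsilon\big(d(\pi,\pi')+|r-r'|\big).
$$

In particular $d(\pi_r,\pi_{r'})\le\varepsilon|r-r'|$. Replacing one input at a time shows that $\kappa(r,\cdot)$ is $Ckq^{-k}$-Lipschitz for $d$. Together with (5), this proves monotonicity. ∎

A *weight* is a function $W(x)=\min\{x,x^s,N_1^s\}$, with $s\in[0,1]$ and $N_1\ge1$. It is nondecreasing, it is linear on $[0,1]$, and $W(x)/x$ is nonincreasing.

Add $j\in\{1,2\}$ variables to a regular instance, and let $Z$ be the fraction of clusters that survive. Then

$$
\mathsf E\,W(cZN)\ge W(c\zeta^jN)/24\qquad(0<c\le1). \tag{6}
$$

To see this, pick one solution from each cluster. Let $X\le ZN$ count those that extend with value $1$ at each new variable. Then $\mu=\mathsf EX=\zeta^jN$ and $\mathsf EX^2\le2\mu^2+\mu$. If $\mu\ge1$, then $X\ge\mu/2$ with probability at least $1/12$. Otherwise $X\ge1$ with probability at least $\mu/3$. Each case gives (6).

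We now run SP on the instance for $L\ge2$ rounds. Put $\eta_0=1/q$. Compute $\eta_{t+1}(v,\cdot)$ by (1) from the messages $\eta_t$ of the instance with $v$ removed, ignoring constraints that contain $v$ twice. Truncate the result at $1-1/L$.

**Lemma 4:** Fix $1\le t\le L$ and $u>0$. Outside a negligible event, if $F$ is satisfiable, then $\eta_t$ is tame and lies in $[c,u]$ on a fraction at least $c$ of the literals. Here $c>0$ does not depend on $t$ or $L$.

*Proof:* Let $F'$ be $F$ without $v$. Let $f(v)$ be a bounded local function, and $S$ its average over the variables. Suppose that $\mathbb E[f(v)\mid F',F\text{ satisfiable}]\le b$ outside a negligible event. By symmetry,

$$
\mathbb E[(S-b)_+^2;\ \text{satisfiable}]=\mathbb E[(S-b)_+(f(v)-b);\ \text{satisfiable}].
$$

On the right we may evaluate $S$ on $F'$, at negligible cost. So $S\le b+o(1)$ outside a negligible event. Lower bounds transfer in the same way.

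We argue by induction, assuming that $\eta_{t-1}$ is tame on $F'$. For $f\ge0$,

$$
\mathsf E[f;\ F\text{ satisfiable}]\le\min\Big\{\mathsf Ef,\ \sum_{\tau,a}\mathsf E[A_a(\tau)f]\Big\}.
$$

Here $\mathsf EA_a\le C\zeta$. By (6), $F$ is satisfiable with probability at least $\min\{1,\zeta N\}/24$. So Lemma 3(a) bounds the conditional means of $|\eta_t(v,a)-1/q|$ and $(1-\eta_t(v,a))^{-1}$ by $\varepsilon$ and $C$. Since $\sum_a\eta_t(v,a)\le1$, tameness follows.

For the last claim, fix a solution of $F'$. At least a third of the literals fail under it and have $|\eta_{t-1}-1/q|\le1/(2q)$. With probability bounded away from zero, the families at $v$ use only such literals, the family of $(v,1)$ has a prescribed large size, and the others have size one. Then $F$ is satisfiable and $\eta_t(v,1)\in[c,u]$. ∎

Let $\langle\cdot\rangle$ average over independent uniform clusters $\tau,\tau'$. With $\eta=\eta_t$, define

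$$
y_\tau=x_\tau-\eta,\qquad Q(\tau,\tau')=\mathsf E[y_\tau y_{\tau'}],\qquad
\Psi_t=\langle Q\rangle+\langle Q^2\rangle+\langle\gamma_t\rangle .
$$

Note that $\langle Q\rangle=\mathsf E\langle y(\ell)\rangle^2$ and $\langle Q^2\rangle=\mathsf E\langle y(\ell)y(\ell')\rangle^2$. Thus $\Psi_t$ measures the error of SP, the correlation between tokens, and the failure of clusters to factorize.

Add two variables $v,\tilde v$, and extend $\eta$ to them by (1). Let $Z$ be the fraction of surviving clusters, and let $\langle\cdot\rangle_+$ average over their extensions. For values $a,\tilde a$, put

$$
\Delta=\langle y(v,a)\rangle_+^2+\langle y(v,a)y(\tilde v,\tilde a)\rangle_+^2+\langle\mathbf 1\{v\text{ is }(t+1)\text{-long}\}\rangle_+ .
$$

Set $\Delta=0$ if $Z=0$ or the addition is not separated.

**Lemma 5:** If the old instance is regular and $\eta$ is tame, then

$$
\mathsf E[(1+Z/\zeta^2)\Delta]\le C\Psi_t/k+C_k/N .
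$$

*Proof:* Write $\bar\Psi=\Psi_t+C_k/N$. A prime denotes evaluation at $\tau'$, and a tilde denotes evaluation at $\tilde v$. By tameness, all kernels below are bounded by $C_k$. The diagonal $\tau=\tau'$ therefore contributes at most $C_k/N$ to their averages, and we absorb this into $\bar\Psi$. For kernels $0\preceq K\preceq K^*$ in the positive semidefinite order, we use $\langle K\rangle\le\langle K^*\rangle$ and $\langle K^2\rangle\le\langle K^{*2}\rangle$.

*Step 1: one family.* Put $\xi=(\hat w-w)/(1-\hat w)$ and $X=A/P=\prod_c(1+\xi_c)$. Tilting the family by $P^s$ multiplies its intensity by $(1-\hat w)^s$. Under this tilt, for $s\in\{0,1,3\}$,

$$
\mathsf E_sX=e^{a_s},\qquad \mathsf E_sXX'=e^{a_s+a_s'+b_s},
$$

where $a_s=D\,\mathsf E[\xi(1-\hat w)^s]$ and $b_s=D\,\mathsf E[\xi\xi'(1-\hat w)^s]$. Define

$$
M=e^{a_1}=\exp\big(\lambda[(q\mathsf E\eta)^{k-1}-(q\mathsf Ex)^{k-1}]\big),\qquad Y=X-M,\qquad K_s=\mathsf E_sYY' .
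$$

We have $|M-1|\le Ck^2\delta$. Also, $M-1$ is a function of $\mathsf Ey$ that vanishes at $0$ and has its first two derivatives bounded by $k^C$. Since $\langle\mathsf Ey\rangle^2\le\langle Q\rangle$ and $\langle(\mathsf Ey)^2\rangle^2\le\langle Q^2\rangle$,

$$
\langle M-1\rangle^2+\langle(M-1)^2\rangle^2\le k^C\bar\Psi. \tag{7}
$$

We claim that

$$
\langle K_s\rangle+\langle K_s^2\rangle\le\varepsilon\bar\Psi,\qquad |K_s|\le\varepsilon\ \text{ for }\tau\ne\tau'. \tag{8}
$$

First, $0\preceq b_s\preceq b_0=D\sum_j(j+1)\mathsf E[(w-\hat w)(w'-\hat w)\hat w^j]$. Index the $k-1$ old literals of a constraint by subscripts. Telescoping gives

$$
w-\hat w=\sum_iy_i\prod_{h<i}\eta_h\prod_{h>i}x_h
=\sum_iy_i\prod_{h\ne i}\eta_h+\sum_{i<l}y_iy_l\prod_{h<l,\,h\ne i}\eta_h\prod_{h>l}x_h .
$$

The kernel of a sum of $p$ terms is dominated by $p$ times the sum of their kernels. Put $Q_j=\mathsf E[yy'\eta^j]$, so that $0\preceq Q_j\preceq Q$.

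With the factor $\hat w^j$ included, each term of the first expansion has kernel $Q_j$ times $k-2$ factors that lie in $[0,m_j]$ off the diagonal. So (3) gives $\langle b_s^2\rangle\le\varepsilon\bar\Psi$. In the second expansion, each kernel is either $Q_j$ times a constant in $[0,m_j^{k-2}]$, or at most $Q_j^2m_j^{k-3}$ off the diagonal. So $\langle b_s\rangle\le\varepsilon\bar\Psi$.

Next let $d=a_s-a_1$. By (4), $|d|\le\varepsilon$, and $|b_s|\le\varepsilon$ off the diagonal. By Cauchy–Schwarz and (4), $dd'\preceq\varepsilon b_0$. Hence $\langle d\rangle^2+\langle d^2\rangle^2\le\varepsilon\bar\Psi$. Now

$$
K_s=ff'+(1+g)(1+g')(e^{b_s}-1),
$$

where $f=M(e^d-1)=d+O(d^2+|d||M-1|)$ and $g=e^{a_s}-1=O(|d|+|M-1|)$. Off the diagonal, $e^{b_s}-1=b_s+O(b_s^2)$. Since $b_s\succeq0$,

$$
\langle(1+g)(1+g')b_s\rangle\le2\langle b_s\rangle+2\langle g^2\rangle\langle b_s^2\rangle^{1/2}\le\varepsilon\bar\Psi .
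$$

These bounds and (7) prove (8).

*Step 2: token passing.* At $v$ put

$$
\rho=z(A)/z(P),\qquad \rho_a=\big(z_a(A)-\eta(v,a)z(A)\big)/z(P).
$$

These are multilinear polynomials in $X_1,\dots,X_q$ with no constant term. Their coefficients are bounded by $C$, because $z(P)\ge\max_bP_b$. The coefficients of degree at least two are $O(\sum_bP_b)$. At $X=(1,\dots,1)$ we have $\rho=1$ and $\rho_a=0$.

Substitute $X_b=M+Y_b$. The part of $\rho$ without any $Y_b$ is $1+O(|M-1|)$. The corresponding part of $\rho_a$ is a polynomial in $M-1$ with no constant term and with coefficients $O(\sum_bP_b)$.

Let $U_1=\langle\rho_a\tilde\rho\rangle$, $U_2=\langle\rho_a\tilde\rho_{\tilde a}\rangle$ and $R_0=\langle\rho\tilde\rho\rangle$. Let $\bar R\ge1/2$ be the part of $R_0$ without any $Y$. Each of $U_1$, $U_2$ and $R_0-\bar R$ is a sum of at most $C$ terms

$$
c\,\Big\langle(M-1)^i\prod_{f\in I}Y_f\Big\rangle ,
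$$

where $I$ is a set of families. Either $I\ne\emptyset$ and $|c|\le C$, or $I=\emptyset$, $i\ge1$ and $|c|\le C\sum_bP_b$.

Put $\omega=(1+z(P)/\zeta)(1+z(\tilde P)/\zeta)$ and $\Omega=\prod_f(1+(P_f/\zeta)^3)$, the product being over all $2q$ families. Then $\omega(1+\sum_bP_b/\zeta)^2\le C\Omega$. Weighting by $\Omega$ gives a mixture, of bounded total mass, of independent tilts with $s\in\{0,3\}$.

For $I\ne\emptyset$, the mean square of a term with weight $\omega$ is therefore at most $C\max\langle(M-1)^i(M'-1)^i\prod_{f\in I}K_{s_f}\rangle$, the maximum being over the tilts. This is at most $\varepsilon\bar\Psi$ by (8). When $|I|=1$ and $i\ge1$, we also use Cauchy–Schwarz and (7). For $I=\emptyset$, (7) gives the bound $\zeta^2k^C\bar\Psi$. Thus

$$
\mathsf E\big[\omega\,(U_1^2+U_2^2+(R_0-\bar R)^2)\big]\le\varepsilon\bar\Psi. \tag{9}
$$

*Step 3: errors of token passing.* Let $\Gamma(\tau)$ count occurrences of $t$-long variables in active new constraints. Put

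$$
B_1=\langle\rho\tilde\rho\,\mathbf 1\{\Gamma\ge2\}\rangle,\qquad
B_2=\Big\langle\rho\tilde\rho\,\mathbf 1\Big\{\Gamma\ge1,\ \sum_bA_b\ge2\Big\}\Big\rangle .
$$

We have $\rho\le\sum_bX_b$. On the event in $B_2$, also $\rho\le\sum_{b\ne b'}X_bX_{b'}P_{b'}$.

Weight by $\Omega$ times a product of the $X$'s of distinct families. The total mass is bounded, and each intensity is multiplied by at most $(1-\hat w)^{-1}$. Under these intensities, (3) and $\mathsf E(x+x^\circ)\le1/q+\delta$ give

$$
\mathsf E\Gamma\le Ck^2\gamma_t,\qquad \mathsf E\Gamma(\Gamma-1)\le Ck^4\gamma_t^2 .
$$

As $\gamma_t\le k^{-5}$, we obtain

$$
\mathsf E[\omega(B_1+B_2)]\le C\langle\gamma_t\rangle/k. \tag{10}
$$

*Step 4: normalization.* Let $R=Z/(z(P)z(\tilde P))$, so that $1+Z/\zeta^2\le\omega(1+R)$. By Lemma 2, on a separated addition we have $|R-R_0|\le B_1$. The first two terms of $\Delta$ equal $(V_i/R)^2$, where $|V_i|\le R$ and $|V_i-U_i|\le2B_1$. The third term is at most $B_2/R$.

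If $R\ge1/4$, then $(1+R)(V_i/R)^2\le C\min\{V_i^2,|V_i|\}\le C(U_i^2+B_1)$. If $R<1/4$, then $(R_0-\bar R)^2+B_1\ge1/64$, while $\Delta\le3$. In both cases

$$
(1+R)\Delta\le C\big(U_1^2+U_2^2+(R_0-\bar R)^2+B_1+B_2\big).
$$

The lemma follows from (9) and (10). ∎

Let $\vartheta$ be the number of constraints of $F$ divided by its unconditional mean. Let $\pi$ be the empirical law of $\eta_L$.

**Lemma 6:** Fix $L$, $N_0\ge1$, a weight $W$, and a bounded, uniformly continuous function $h=h(\vartheta,\pi)\ge0$. Up to a negligible error,

$$
\mathbb E[hW(N)\Psi_L;\ N\ge N_0]\le(C/L+C_k/N_0)\,\mathbb E[hW(N)].
$$

*Proof:* Put $W_t(x)=W(\zeta^{2(L-t)}x)$. On $F$ with $2(L-t)$ more variables removed, define

$$
I_t=\mathbb E[hW_t(N)\Psi_t;\ N\ge N_0],\qquad J_t=\mathbb E[hW_t(N)].
$$

Restoring two variables changes $h$ by $o(1)$ and does not increase $N$. Moreover, $W_{t+1}(ZN)\le W_t(N)(1+Z/\zeta^2)$ and $\mathsf EZ\le C\zeta^2$.

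By symmetry among the variables, we may replace $\Psi_{t+1}$ in $I_{t+1}$ by the average of $\Delta$ over $a,\tilde a$. The truncation of messages costs $O(1/L)$. Lemmas 4 and 5 and (6) now give, up to negligible errors,

$$
I_{t+1}\le(C/k)I_t+(C/L+C_k/N_0)J_t,\qquad J_{t+1}\ge J_t/24 .
$$

Iterate from $I_0\le3J_0$, taking $k$ so large that $24C/k\le1/2$. ∎

## VI. THE SIBUYA LAW

Lemma 6 says little when $N$ is small. We now use stationarity to show that SP is exact there too.

Let $L=L_n\to\infty$ so slowly that the preceding estimates remain valid for a countable dense set of their parameters. Any slower sequence also works. If $\beta>2\ln q$, set $\eta_L=1/q$ instead.

The *profile* of a satisfiable instance, with its clusters in random order, consists of:

- $\vartheta$, $\pi$, $N$ and $\Psi=\Psi_L$;
- the numbers $\gamma_\tau=\gamma_L(\tau)$;
- the joint law $\nu$ of $\eta_L$ and all the $x_\tau$ at a uniform literal.

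Conditionally on satisfiability, profiles converge in law along subsequences. We allow $N=\infty$ in the limit, in which case $\nu$ and the $\gamma_\tau$ are discarded.

For $r>0$, a random profile has *type* $(r,\pi_*)$ if $N\sim\mathrm{Sib}(r)$, all $\gamma_\tau$ vanish, and under $\nu$ the $x_\tau$ are distributed as independent coins with a common bias drawn from $\pi_*$. Type $(0,\pi_*)$ means $N=\infty$ and $\Psi=0$.

**Lemma 7:** Every limit profile is a mixture of types $(r,\pi_*)$ with $\pi_*$ tame and $\kappa(r,\pi_*)=1-\vartheta$. Here $\pi_*=\pi$, except that when $r=1$ it may be the point mass at $\mathsf Ex_\tau$.

*Proof:* If $\beta>2\ln q$, then $N=1$ by Lemma 1, and Steps 2 and 3 are not needed.

*Step 1: stationarity.* Adding one uniform constraint to $F$ multiplies its law by $\vartheta$. By Harris's inequality, $\vartheta$ is uniformly integrable given satisfiability. So the limit profile $\Xi$ and its successor $\Xi^+$ satisfy

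$$
\mathbb Ef(\Xi^+)=\mathbb E[\vartheta f(\Xi)] \tag{11}
$$

for all measurable $f\ge0$, where $f=0$ when no cluster survives.

The addition preserves $\vartheta$ and $\pi$. For finite $N$, exactly the clusters with $w_\tau=0$ survive. Here $w_\tau$ and $\hat w$ are products over $k$ independent samples from $\nu$. By Lemma 2(c), no $\gamma_\tau$ increases. If all $\gamma_\tau$ vanish, the new $\nu$ is a marginal of the old one.

On $N=\infty$, Lemma 6 gives $\Psi=0$. Note that

$$
\mathsf E\langle y(\ell_1)\cdots y(\ell_i)\rangle^2=\langle Q^i\rangle\le\Psi\qquad(i\ge1). \tag{12}
$$

When constraints or variables are added, the surviving fraction thus converges to the corresponding product of factors $1-\hat w$ or $z(P)$. This product is positive, so $N$ stays infinite.

By (11), $1-q^{-k}\le\vartheta\le1$, and $\vartheta=1$ on $N=\infty$. Conversely, on $\vartheta=1$ the numbers $N^+\le N$ have the same law and hence are equal. This forces $N=\infty$, because each cluster can die.

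From now on, except in Step 4, we condition on $(\vartheta,\pi)$ with $\vartheta<1$. Both (11) and Lemma 6 hold conditionally. Define $r$ by $\mathsf E(1-\hat w)^r=\vartheta$. By (5), $0<r\le1+O(k\delta)$. Put $r_1=\min\{r,1\}$.

*Step 2: moments.* Take a rational $s\in(0,r_1)$ and $W(N)=\min\{N,N_1\}^s$. The surviving fraction $Z=1-\langle w\rangle$ satisfies $\mathsf E(Z-1+\hat w)^2\le C_k\Psi$, by (12). Hence $\mathsf EZ^s\ge\vartheta+2u-u'\Psi$ for some $u,u'>0$ depending only on $s,\vartheta,\pi,q,k$.

Since $W(ZN)\ge Z^sW(N)$, identity (11) and Lemma 6 with large $N_0$ give

$$
\vartheta\,\mathbb EW\ge(\vartheta+2u)(\mathbb EW-N_0)-u\,\mathbb EW .
$$

This bounds $\mathbb EW$ uniformly in $N_1$, so $\mathbb EN^s<\infty$.

It follows that $\mathbb P(N\ge x)=O(x^{-s})$. Lemma 6 also gives $\mathbb E[\Psi;N\ge x]=O(x^{-s-1})$. Fix $j\ge2$ and put

$$
p=\frac{r_1}{j-1/4},\qquad s_j=jp=r_1+p/4 .
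$$

Choose $s>r_1-p/4$ and apply Hölder's inequality on dyadic ranges of $N$. This yields

$$
\mathbb E\big[(N^j\Psi^{1/2})^p\big]<\infty. \tag{13}
$$

*Step 3: independence.* Let $V=\sum\theta(\tau_1,\dots,\tau_j)$, summed over distinct clusters. Suppose that $\theta\ge0$ does not increase when a constraint is added, and that $V\le CN^j\Psi^{1/2}$. Suppose also that $s_j-r\ge p/5$, and that every tuple satisfies

$$
\mathsf E\Big[(1-\hat w)^{s_j-j}\prod_{i\le j}(1-w_{\tau_i})\Big]\le\mathsf E(1-\hat w)^{s_j}+Ck\delta q^{-k}. \tag{14}
$$

We claim that $V=0$ almost surely. By concavity,

$$
(V^+)^p\le(1-p)(1-\hat w)^{s_j}V^p+p(1-\hat w)^{s_j-j}V^{p-1}V^+\qquad(V>0).
$$

Together with (14) and (5), this gives $\mathsf E(V^+)^p\le(\vartheta-pq^{-k}/10)V^p$. But $\mathbb E(V^+)^p=\vartheta\,\mathbb EV^p<\infty$ by (11) and (13). The claim follows.

For $j=2$, the condition on $s_j$ holds, and (14) follows from (4) and $|\mathsf Ew-\mathsf E\hat w|\le k\delta q^{-k}$. Taking $\theta=\gamma_{\tau_1}$ shows that all $\gamma_\tau$ vanish when $N\ge2$.

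The functions $\theta=(\mathsf E[y_{\tau_1}\cdots y_{\tau_i}\eta^h])^2$, for $1\le i\le j$ and integers $h\ge0$, are therefore preserved by the addition. Each has average over independent clusters at most $\mathsf E|\langle y(\ell)y(\ell')\rangle|\le\Psi^{1/2}$. So for $j=2$ they vanish. This says that, when $N\ge2$ and given $\eta$, any two $x_\tau$ are independent with mean $\eta$.

Let $\mathcal C$ be the event that all clusters have $\gamma_\tau=0$ and $\mathsf Ex_\tau=\mathsf E\eta$. It contains $\{N\ge2\}$. By (11), $\vartheta\,\mathbb P(\mathcal C)\ge(1-\mathsf E\hat w)\mathbb P(\mathcal C)$. So either $N=1$ almost surely, or $r\le1$ and the condition on $s_j$ holds for every $j$.

Now let $j\ge3$, and assume conditional independence of any $j-1$ clusters. Bound the first three factors in (14) by

$$
\prod_{i\le3}(1-w_{\tau_i})+w_{\tau_1}w_{\tau_2}w_{\tau_3},
$$

a polynomial of degree two. The resulting product has degree $j-1$, so its conditional mean is $(1-\hat w)^j+\hat w^3(1-\hat w)^{j-3}$. Thus (4) gives (14), and the claim applies again. By induction, when $N\ge2$, all the $x_\tau$ are independent given $\eta$.

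*Step 4: a single cluster.* We return to finite instances. Let $F'$ be $F$ without $v$, and suppose $F'$ has one cluster. Constraints with $w=1$ are independent of active constraints that contain a free variable. So by Lemma 2(b), $v$ is $L$-long with probability at most

$$
q^2e^{-1.8\lambda}\cdot Ck\lambda\,\gamma_{L-1}+o(1)\le\zeta\gamma_{L-1}/2+o(1).
$$

By Steps 1 and 3, applied to $F'$ with $L-1$ rounds, instances $F'$ with several clusters contribute negligibly to the event that $F$ has one cluster and $v$ is $L$-long. Also,

$$
\mathbb P(F\text{ satisfiable})\ge(\zeta-o(1))\,\mathbb P(F'\text{ satisfiable}).
$$

Therefore $\mathbb E[\gamma_L;N=1\mid\text{satisfiable}]$ is at most half the same quantity for $F'$ and $L-1$, plus $o(1)$. Repeating this any fixed number of times shows that $\gamma_\tau=0$ on $N=1$ as well.

*Step 5: the law of $N$.* Outside $\mathcal C$ there is one cluster, and such a profile can only succeed another one with the same $\mathsf Ex_\tau$. By (11), $\vartheta=1-(\mathsf Ex_\tau)^k$ there. This gives a type with $r=1$. The same argument covers the case in which $N=1$ almost surely.

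On $\mathcal C$, the number $N^+$ is a mixture of binomial variables with parameters $N$ and $1-\hat w$. So $g(y)=\mathbb E[1-(1-y)^N\mid\mathcal C]$ satisfies

$$
\vartheta\,g(y)=\mathsf E\,g(y(1-\hat w)).
$$

We use the following theorem of Lau and Rao [20]. Let $f>0$ be continuous on $[0,\infty)$, and let $\mu$ be a finite measure there with $\mu(\{0\})<1$. If $f(x)=\int f(x+u)\,\mu(du)$ for all $x\ge0$, then $f(x)=e^{-cx}\psi(x)$. Here $\int e^{-cu}\mu(du)=1$, and every point of the support of $\mu$ is a period of $\psi$.

Apply this to $f(x)=g(e^{-x})$, with $\mu$ equal to $\vartheta^{-1}$ times the law of $-\ln(1-\hat w)$. Tameness gives $\mu(\{0\})\le k\delta/\vartheta<1$. By Lemma 4, the support of $\mu$ contains arbitrarily small positive numbers, so $\psi$ is constant. Hence $g(y)=y^r$, which is (2). ∎

*Proof of Theorem 2:* Let $F'$ be $F_n$ without its last variable. We obtain $F_n$ by restoring that variable. We obtain the law of $F_{n-1}$ by adding to $F'$ a Poisson number of constraints with mean $(k-1)\alpha+o(1)$.

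By Lemma 2(a) and (2), a profile of type $(r,\pi_*)$ survives these two operations with probabilities $\mathsf Ez^r$ and $e^{-(k-1)\alpha\kappa(r,\pi_*)}$. For $r=0$ this was shown in Step 1 above. The ratio of the two is $e^{\varphi(r,\pi_*)}\ge e^{\Phi(\alpha)}$. Hence Lemma 7 gives

$$
\liminf_{n\to\infty}\frac{\mathbb P(F_n\text{ satisfiable})}{\mathbb P(F_{n-1}\text{ satisfiable})}\ge e^{\Phi(\alpha)}. \tag{15}
$$

With Theorem 1, this proves the formula for $\beta\ge\ln q-\delta$.

Now take $\beta=\ln q-\delta$ and a tame law, and put $x=q\mathsf E\eta$. We have $z\ge\sum_aP_a/(1+\sum_aP_a)$. By concavity and (4),

$$
\mathsf E\ln z\ge\ln q+\mathsf E\ln P_1-q\mathsf EP_1\ge\ln q-\lambda x^{k-1}-\varepsilon .
$$

Jensen's inequality and $\kappa\ge r(x/q)^k$ then give

$$
\varphi\ge r\big(\ln q-\beta[kx^{k-1}-(k-1)x^k]-\varepsilon\big)\ge r(\delta-\varepsilon)\ge0 .
$$

So the lower limit in (15) is at least $1$, and the rate is zero. By monotonicity it is zero at all smaller densities, where Theorem 1 then forces $\Phi=0$. The first moment gives $\Phi<0$ for $\beta>\ln q$.

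It remains to prove differentiability. We have $\mathsf Ez^r\ge e^{-k\alpha}$, and the first two derivatives of $\mathsf Ez^r$ in $\alpha$ are bounded by $C_k$. So $\partial_\alpha^2\varphi$ is locally bounded, uniformly in $(r,\pi)$, and $\Phi$ is locally semiconcave.

Let $m$ be the number of constraints, and put $\Lambda(u)=\Phi(e^u)+e^u$. Then

$$
\frac1n\ln\mathbb E[e^{um}\mid\text{satisfiable}]\to\Lambda(\ln\alpha+u)-\Lambda(\ln\alpha). \tag{16}
$$

Thus $\Lambda$ is convex. A convex, locally semiconcave function is continuously differentiable. ∎

*Proof of Theorem 3:* By (16) and Chernoff's bound, $\vartheta\to1+\Phi'(\alpha)$ in conditional probability. If this limit were $1$, only types with $r=0$ would occur. The ratio in (15) would then tend to $1$, contradicting $\Phi(\alpha)<0$. So every type has $r>0$ and $\kappa(r,\pi_*)=-\Phi'(\alpha)$.

Restore finitely many variables to a profile of type $(r,\pi_*)$. By Lemma 2(a), given their vectors $P$, the clusters survive independently with probability $\prod z(P)$. The survivors draw independent tokens from the surveys, and their projections are products of these tokens. By (2), conditioning on survival tilts each $P$ by $z^r$, and leaves an independent $\mathrm{Sib}(r)$ number of clusters. By Lemma 2(c), the type is unchanged.

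At a restored literal, the $x_\tau$ are therefore independent coins with a common bias drawn from $\mathcal T_r\pi_*$. By symmetry among the variables, their conditional law given the profile is also the one specified by $\nu$. So $\pi_*$ and $\mathcal T_r\pi_*$ have the same first $N$ moments, for every $N$ in the support of $\mathrm{Sib}(r)$.

If $r<1$, this support is unbounded, and Lemma 3(b) gives $\pi_*=\pi_r$. If $r=1$, the two means agree. By multilinearity, the mean of $\mathcal T_1\pi_*$ depends only on the mean of $\pi_*$. Iterating $\mathcal T_1$ then shows that $\pi_*$ and $\pi_1$ have the same mean. For $r=1$, the type, the token law, $\kappa$ and $\varphi$ depend only on this mean, so we may take $\pi_*=\pi_1$.

Every type thus solves $\kappa(r,\pi_r)=-\Phi'(\alpha)$. By Lemma 3(b), this equation has at most one solution, so the mixture is a single type, the same along all subsequences. This proves statements 1 and 2. The ratio in (15) converges to $e^{\varphi(r,\pi_r)}$, so $\Phi(\alpha)=\varphi(r,\pi_r)$.

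The fraction in statement 3 equals $q\,\mathsf E\prod_\tau x_\tau$, which gives its limit. Finally, (5) gives $r=-q^k\Phi'(\alpha)(1+O(k\delta))$, and this tends to $0$ as $\alpha\downarrow\alpha_c$. The assertion that $r=1$ for $\beta\ge\ln q+4\delta$ follows from Lemma 1. ∎

## VII. CONCLUSION

For $q$-ary $k$-SAT with large $k$, one model underlying SP is the random instance itself, conditioned to be satisfiable. The SP functional gives the exact exponential cost of this conditioning. In the range of Theorem 3, the tokens of [5] are the true projections of the clusters, and a survey is the law from which the clusters sample them. The exponent $r$ in the functional also has a direct meaning: it is the limiting probability that the instance has exactly one cluster.

The proof needs large $k$ and constraints that forbid a single assignment, so it does not cover graph coloring. For $q\ge3$, we have not shown that instances below $\alpha_c$ are satisfiable with high probability. Whether the Sibuya law also holds for small $k$ is left open.
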